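# The Trade-off between Storage and Iterations for Mapping Matrices in Linear Least Squares Problems

Claude

*Autonomous unpublished manuscript*

Krylov methods for minimizing $\|b-Ax\|$ use a mapping matrix $B=DA^T$, where $D$ is a preconditioner. We determine, up to absolute constants, how many bits are needed to specify $D$ so that $t$ iterations halve the error, in the worst case over all real $A$ with $n$ columns and condition number at most $\kappa$. For $2\le t\le\min(\kappa^c,cn/\log n)$, where $c>0$ is a small absolute constant, the answer is $n^2\log\kappa/\log^2t$. The iteration is run in exact arithmetic with a fixed $D$. The lower bound covers nonsymmetric $D$ and every encoding. The upper bound is attained by positive definite matrices that are block diagonal in a basis taken from a short list independent of $A$.

## 1. Introduction

Large linear least squares problems

$$\min_x\|b-Ax\|,\tag{1}$$

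where $A$ is a real $m\times n$ matrix with condition number $\kappa$, are usually solved by Krylov subspace methods. Conjugate gradients on the normal equation may need of order $\kappa$ steps to halve the error. To do better, Zhang and Oyanagi [1] carried Orthomin($k$) [2] over to (1) by means of an $n\times m$ mapping matrix $B$. The same device underlies the later GMRES methods for least squares [3]. The convergence conditions of [1] force the form $B=DA^T$, where $D$ need not be symmetric. Zhang and Oyanagi observed that a better mapping matrix saves iterations but costs more, and they left the choice of $D$ open.

We determine this trade-off in the worst case, with cost measured by storage. For $2\le t\le\min(\kappa^c,cn/\log n)$, the number of bits in $D$ that is necessary and sufficient for halving the error in $t$ steps is

$$\Theta\!\left(\frac{n^2\log\kappa}{\log^2t}\right).\tag{2}$$

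Thus iterations are a poor substitute for storage: within this range, allowing $t^2$ steps instead of $t$ saves only a constant factor. The lower bound applies to incomplete factorizations, sparse approximate inverses, low-rank and hierarchical formats, and any other finite representation, however much work is spent on finding $D$. It is a statement about all matrices of a given condition number, and the hard ones are dense. It does not limit what can be done for a class of matrices that have short descriptions themselves.

Lower bounds on the number of matrix-vector products are known for algorithms that have no other information about $A$ [4, 5, 6, 7]. Those models do not admit a preconditioner computed from $A$. There are also negative results for particular families of preconditioners [8], and a spectral approximation of a general positive semidefinite matrix is known to need $\Omega(n^2)$ bits [9]. However, a good preconditioner need not be a spectral approximation. Clustered eigenvalues can give fast convergence whatever the condition number [10, 11], and a nonsymmetric $D$ can move the eigenvalues into the complex plane. Our lower bound has to allow for both effects, and our upper bound exploits the first. To our knowledge, neither half of (2) was known for growing $t$.

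Three earlier ideas enter the proofs. Musco, Musco and Sidford [12] showed that a polynomial which is small near geometrically spread eigenvalues must have high degree; Lemma 2 is a quantitative relative of this for complex spectra. Lemma 3 adapts Edelman's Jacobian of the real Schur decomposition [13] to congruences, and we use it in the manner of large deviation theory for random matrices [14]. Block diagonal preconditioning by Schur complements is familiar from saddle point problems [15].

Section 2 defines the problem and states the result. Section 3 proves the lower bound, and Section 4 constructs mapping matrices that attain it. Section 5 compares the result with the condition number criterion. Section 6 concludes the paper.

## 2. CR-LS(k) Methods with Limited Storage

Let $A$ have full column rank, let $\bar x$ solve (1), and put

$$N=A^TA,\qquad \|x\|_N=\|Ax\|,\qquad r_i=b-Ax_i,\qquad \bar r=b-A\bar x .$$

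The CR-LS($k$) method of [1] makes $Br_i$ orthogonal, in the inner product given by $N$, to the last $k$ search directions. It then minimizes the residual along the resulting direction. Its iterates, like those of the methods in [3], satisfy

$$x_t\in x_0+\mathrm{SPAN}\{Br_0,(BA)Br_0,\ldots,(BA)^{t-1}Br_0\}.\tag{3}$$

Let $\mathcal P_t$ be the set of real polynomials $p$ of degree at most $t$ with $p(0)=1$. For $B=DA^T$, Eq. (3) says that $\bar x-x_t=p(DN)(\bar x-x_0)$ for some $p\in\mathcal P_t$. The error is $\|r_t-\bar r\|=\|\bar x-x_t\|_N$.

We call a real $n\times n$ matrix $D$ **$(t,\varepsilon)$-adequate** for $A$, or for $N$, if

$$\min_{p\in\mathcal P_t}\|p(DN)e\|_N\le\varepsilon\|e\|_N\qquad\text{for every }e\in\mathbb R^n.\tag{4}$$

Any method satisfying (3) that always reduces the error by the factor $\varepsilon$ in $t$ steps needs an adequate $D$. Conversely, if $D$ is symmetric positive definite, then CR-LS(1) is the conjugate residual method for $AB$ on $\mathrm{Im}(A)$, and it attains the minimum in (4) [2]. Adequacy is not affected by scaling $A$.

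Let $\mathrm{Bits}(n,\kappa,t,\varepsilon)$ be the least value of $\log_2|\mathcal D|$ over all sets $\mathcal D$ that contain a $(t,\varepsilon)$-adequate matrix for every $A$ with $n$ columns and condition number at most $\kappa$. Up to rounding, this is the length of the shortest format for $D$. The products with $A$ and $A^T$ in (3) are exact and are not charged to the storage. All other dependence on $A$ is charged.

Logarithms without a subscript are natural, and $c,C$ denote positive absolute constants whose values may differ between statements.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. If $n\ge2$ and $t$ are integers,*

$$2\le t\le\min(\kappa^c,\;cn/\log n),\qquad \kappa^{-2}\le\varepsilon\le1/2,$$

*then*

$$c\,\frac{n^2\log\kappa}{\log^2t}\le\mathrm{Bits}(n,\kappa,t,\varepsilon)\le C\,\frac{n^2\log\kappa}{\log^2t}.$$

*The upper bound is attained by CR-LS(1) with symmetric positive definite matrices $D$.*

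The two inequalities follow from Theorems 2 and 3 below.

## 3. Convergence Properties

Put $\ell=2\log\kappa$. Let $\mathcal N$ be the set of symmetric matrices whose eigenvalues $\mu_1>\cdots>\mu_n>0$ satisfy

$$-\ell j/n\le\log\mu_j\le-\ell(j-\tfrac12)/n,\qquad j=1,\ldots,n.\tag{5}$$

Every $N\in\mathcal N$ satisfies $e^{-\ell}I\le N\le I$, so it equals $A^TA$ for some $A$ of condition number at most $\kappa$. We write vol for the Lebesgue measure $\prod_{i\ge j}dN_{ij}$, and Prob for its normalized restriction to $\mathcal N$. We shall show that any one matrix $D$ is adequate for only a tiny fraction of $\mathcal N$.

We first pass from (4) to a condition on eigenvalues. This needs an argument, because the polynomial in (4) depends on $e$.

**Lemma 1.** *Let $t\ge2$ and $d=12t\lceil\log_2t\rceil$. If $D$ is $(t,1/2)$-adequate for $N$, then some $p\in\mathcal P_d$ satisfies $|p(\lambda)|\le1/2$ at every eigenvalue $\lambda$ of $DN$. In particular, $D$ is nonsingular.*

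**Proof**

Put $F=N^{1/2}DN^{1/2}$. Applying (4) repeatedly, we find for each real $y$ a polynomial $p\in\mathcal P_d$ with $\|p(F)y\|\le t^{-12}\|y\|$.

Each condition $|p(\lambda)|\le1/2$ defines a convex subset of the $d$-dimensional affine space $\mathcal P_d$. By Helly's theorem, it is enough to satisfy the conditions for any $r\le d+1\le12t^2$ eigenvalues $\lambda_1,\ldots,\lambda_r$.

Choose unit vectors $w_j$ with $w_j^*F=\lambda_jw_j^*$ and $\|\mathrm{Re}\,w_j\|^2\ge1/2$. Let $y$ be a standard Gaussian vector in the span of the $\mathrm{Re}\,w_j$. Each event $|(\mathrm{Re}\,w_j)^Ty|\le1/(2\sqrt2\,r)$ has probability at most $0.4/r$, and the event $\|y\|^2>2r$ has probability at most $1/2$. Hence some $y\ne0$ satisfies $|w_j^*y|\ge\|y\|/(4r^{3/2})$ for all $j$. Since $w_j^*p(F)y=p(\lambda_j)w_j^*y$, the polynomial belonging to this $y$ satisfies

$$|p(\lambda_j)|\le4(12t^2)^{3/2}t^{-12}\le1/2 .$$

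QED

Next we define a quantity that measures how crowded a spectrum is. Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of a real nonsingular matrix, listed by nonincreasing modulus. Given a width $\Lambda>0$, divide the indices into the *groups*

$$G_g=\{j:\ g\Lambda\le\log|\lambda_j|<(g+1)\Lambda\},\qquad n_g=|G_g|,\qquad g\in\mathbb Z .$$

Given a threshold $h>0$, call a group *heavy* if $n_g\ge h$. Let $G_g^+$ be the set of $j\in G_g$ with $\mathrm{Im}\,\lambda_j\ge0$, so that $|G_g^+|\ge n_g/2$. Define

$$E_g=\sum_{\substack{i<j\\ i,j\in G_g^+}}\log\frac2{|1-\lambda_j/\lambda_i|},\qquad R=\Lambda\sum_{G_g\ \mathrm{heavy}}n_g^2+\sum_gE_g .\tag{6}$$

All terms are nonnegative, and the value $+\infty$ is allowed. The next lemma shows that fast convergence forces $R$ to be large.

**Lemma 2.** *Let $2\le d\le n/96$ and $\Lambda\ge4$, and put*

$$\Gamma=3+4\log(2d),\qquad h=n/(128\Gamma).$$

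*If $p\in\mathcal P_d$ satisfies $|p(\lambda_j)|\le1/2$ for all $j$, then $R\ge\Lambda nh/16$.*

**Proof**

Summing over the roots $z$ of $p$ with multiplicity, put

$$f_g=\sum_z\min(1,e^{g\Lambda}/|z|),\qquad \delta_g=1-f_{g-2}/f_{g+2}.$$

The sequence $f_g$ is nondecreasing and at most $d$. Let $g_0$ be the smallest index of a nonempty group. For an eigenvalue $\lambda$ in that group,

$$1/2\ge|p(\lambda)|\ge\prod_z\bigl(1-\min(1,|\lambda/z|)\bigr)\ge1-f_{g_0+1}.$$

Thus $f_{g_0+1}\ge1/2$. Since $\delta_g\le\min(1,\log(f_{g+2}/f_{g-2}))$, telescoping over $g\ge g_0+3$ gives

$$\sum_{g\ge g_0}\delta_g\le\Gamma.\tag{7}$$

Relative to a group $G_g$, put $\rho=e^{(g+2)\Lambda}$. Call a root *inner* if $|z|<e^{(g-1)\Lambda}$, *outer* if $|z|\ge\rho$, and *near* otherwise. Let $\tau_g$ be the number of near roots. Call a nonempty group *regular* if $\delta_g\le1/32$ and $n_g\ge8\tau_g$. We claim that a regular group satisfies

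$$E_g\ge\frac{\Lambda n_g^2}{128\,\delta_g}.\tag{8}$$

Write $f=f_{g+2}$, $\delta=\delta_g$ and $\tau=\tau_g$. A root that is not inner contributes to $f_{g-2}$ at most half of what it contributes to $f$. Such roots therefore contribute at most $2\delta f\le f/16$ to $f$. Consequently $\tau\le2\delta f$, there are at least $15f/16$ inner roots, and $\sum_{\rm outer}\rho/|z|\le f/16$.

Let $\lambda$ be an eigenvalue in the group. An inner root gives $|1-\lambda/z|\ge e^\Lambda-1\ge e^{3\Lambda/4}$. An outer root gives $\log|1-\lambda/z|\ge-2|\lambda/z|\ge-\rho/|z|$. Since $|p(\lambda)|\le1$,

$$\prod_{\rm near}|1-\lambda/z|\le\exp\Bigl(-\frac{45}{64}\Lambda f+\frac f{16}\Bigr)\le e^{-\Lambda f/2}.$$

In particular $\tau\ge1$ and $\delta>0$. Put $K=\Lambda/(4\delta)\ge8\Lambda$. The monic polynomial $\phi(y)=\prod_{\rm near}(y-z/\rho)$ then satisfies $|\phi(\lambda/\rho)|\le e^{-K\tau}$.

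Let $k=|G_g^+|\ge4\tau$. In the Vandermonde determinant of the points $\lambda_j/\rho$, $j\in G_g^+$, replace $y^\nu$ for $0\le\nu<k$ by the monic polynomial

$$y^{\nu-\tau\lfloor\nu/\tau\rfloor}\phi(y)^{\lfloor\nu/\tau\rfloor}.$$

The determinant is unchanged, and the entries of column $\nu$ now have modulus at most $e^{-K(\nu-\tau+1)}$. By Hadamard's inequality, the determinant has modulus at most

$$k^{k/2}e^{-Kk(k+1-2\tau)/2}\le2^{k(k-1)/2}e^{-Kk^2/4}.$$

Since $|\lambda_j|\ge\rho e^{-2\Lambda}$ in the group, we get $E_g\ge Kk^2/4-\Lambda k^2\ge Kk^2/8$. This proves (8).

By (7), at most $32\Gamma$ nonempty groups have $\delta_g>1/32$. Those of them that are not heavy contain at most $32\Gamma h=n/4$ indices. A root is near for only three groups, so the groups with $n_g<8\tau_g$ contain at most $24d\le n/4$ indices. Hence either the heavy groups or the regular groups contain at least $n/4$ indices.

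In the first case $R\ge\Lambda nh/4$. In the second case, (7), (8) and the Cauchy–Schwarz inequality give

$$R\ge\frac{\Lambda(n/4)^2}{128\Gamma}=\frac{\Lambda nh}{16}.$$

QED

To estimate how often $R$ is large, we need coordinates for $N$ in which the eigenvalues of $DN$ are visible. Fix a nonsingular $D$. A *pattern* is a division of $1,\ldots,n$ into consecutive blocks of sizes $k_1,k_2,\ldots\in\{1,2\}$. Its *cuts* are $0$ and the numbers $e_a=k_1+\cdots+k_a$. We write $H_i$ for the leading $i\times i$ submatrix of a matrix $H$, with $\det H_0=1$.

Let $U$ be orthogonal, put $H=U^TDU$, and suppose that $\det H_i\ne0$ at every cut. Gaussian elimination gives a unique block unit lower triangular $T$ such that $TH$ is block upper triangular. For a symmetric positive definite block diagonal matrix $Z=\mathrm{diag}(Z_a)$, put

$$N(U,Z)=UT^TZTU^T.\tag{9}$$

The matrix $Y=THT^T$ is block upper triangular, with diagonal blocks $Y_a$, and $DN(U,Z)$ is similar to $YZ$. Its eigenvalues are therefore those of the matrices $Y_aZ_a$. Numbering them block by block, we have at every cut $i$

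$$\prod_{j\le i}|\lambda_j|=|\det H_i|\prod_{e_a\le i}\det Z_a.\tag{10}$$

We call $(U,Z)$ *ordered* if the moduli in this numbering are nonincreasing and every block of size 2 carries a nonreal conjugate pair.

Let $v$ be the volume of the manifold of complete flags in $\mathbb R^n$, normalized so that Weyl's formula for an orthogonally invariant set of symmetric matrices reads

$$\mathrm{vol}=v\int_{\mu_1>\cdots>\mu_n}\prod_{i<j}(\mu_i-\mu_j)\,d\mu.\tag{11}$$

In this normalization the entries of $U^T\delta U$ above the diagonal are orthonormal coordinates.

**Lemma 3.** *Every Borel set $\mathcal E$ of positive definite matrices satisfies*

$$\mathrm{vol}(\mathcal E)\le v\sum_{\rm patterns}\mathbb E_U\int J\,dZ,\qquad J=\prod_a(\det Z_a)^{n-e_a}\,{\prod_{i<j}}'\,|1-\lambda_j/\lambda_i|.\tag{12}$$

*Here $U$ is Haar distributed, the integral is over those $Z$ for which $(U,Z)$ is ordered and $N(U,Z)\in\mathcal E$, and the primed product is over pairs in different blocks. The integral is zero if some $\det H_i$ vanishes at a cut.*

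**Proof**

We first show that every positive definite $N$ comes from an ordered pair. By the real Schur decomposition, there is an orthogonal $Q$ such that $Q^TN^{1/2}DN^{1/2}Q$ is block upper triangular for some pattern, with its eigenvalues in the required order. A triangular-orthogonal factorization gives $Q^TN^{1/2}=\Delta TU^T$, where $\Delta$ is block diagonal, $T$ is block unit lower triangular and $U$ is orthogonal. Then $THT^T$ is block upper triangular and nonsingular, and so is $TH$. Thus $N=N(U,\Delta^T\Delta)$, and this pair is ordered.

Replacing $(U,Z)$ by $(UO,O^TZO)$, with $O$ block diagonal and orthogonal, does not change (9). So (9) is a smooth map on a bundle of dimension $n(n+1)/2$ over an open subset of a partial flag manifold. That manifold has volume $v/\pi^r\le v$, where $r$ is the number of blocks of size 2. By the area formula, it remains to show that the Jacobian of the map is $J$.

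Let $\delta U=UK$, where $K$ is skew with zero diagonal blocks. Put $G=TU^T$, so that $|\det G|=1$, $N=G^TZG$ and $Y=GDG^T$. Put

$$\Omega=\delta G\,G^{-1}=\delta T\,T^{-1}-TKT^{-1}.$$

For $a<b$, the block $\Omega_{ab}$ equals $-K_{ab}$ plus a linear function of upper blocks of $K$ farther from the diagonal. Hence the strictly upper blocks of $\Omega$ can be used as coordinates in place of those of $K$, with Jacobian 1.

The matrix $\delta Y=\Omega Y+Y\Omega^T$ is block upper triangular. Equating its $(b,a)$ block to zero and using downward induction on $b-a$, we obtain

$$\Omega_{ba}=-Y_b\Omega_{ab}^TY_a^{-1}+\cdots,$$

where the dots denote a linear function of upper blocks of $\Omega$ farther from the diagonal. Now

$$G^{-T}\delta N\,G^{-1}=\Omega^TZ+Z\Omega+\delta Z .$$

The $(b,a)$ block of the right side is therefore

$$\bigl(\Omega_{ab}^TZ_aY_a-Z_bY_b\Omega_{ab}^T\bigr)Y_a^{-1}+\cdots,$$

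and its $(a,a)$ block is $\delta Z_a$ plus a linear function of $K$. Congruence by $G^{-1}$ preserves volume, and the remaining linear map is block triangular. The eigenvalues of a Sylvester operator are the differences of the eigenvalues of its two coefficients. Thus the Jacobian is

$$\prod_{a<b}|\det Y_a|^{-k_b}\ {\prod_{i<j}}'\,|\lambda_i-\lambda_j| .$$

The product of the $|\lambda_i|$ in block $a$ is $|\det Y_a|\det Z_a$, so this expression equals $J$. QED

In (10), the matrix $D$ enters only through minors of a random rotation of $D$. We need to know that many of these minors are rarely small together, uniformly in $D$. Principal minors of odd order vanish for skew matrices, so we work with one extra row.

For a nonsingular $q\times q$ matrix $H$ and $1\le i<q$, let $\omega_i(H)$ be the product of the singular values of its leading $(i+1)\times i$ submatrix. Put

$$\psi_i(H)=\max\Bigl(0,\ \log\frac{|\det H|^{i/q}}{\omega_i(H)}\Bigr),\qquad\Psi(H)=\sum_{i=1}^{q-1}\psi_i(H).$$

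**Lemma 4.** *For every real nonsingular $q\times q$ matrix $H$ and Haar orthogonal $O$,*

$$\mathbb E\exp\bigl(\Psi(O^THO)/8\bigr)\le2^{q(q-1)/2}.$$

**Proof**

Let $o_1,\ldots,o_q$ be the columns of $O$, and let $F_k$ be the compression of $H$ to the span of $o_1,\ldots,o_k$. Conditionally on $o_{k+1},\ldots,o_q$, the operator $F_k$ is fixed and $o_k$ is uniform on the unit sphere of its domain. Take a singular value decomposition $F_kv_j=\sigma_jw_j$ with $\sigma_1\ge\cdots\ge\sigma_k$. The $i$-th exterior power of $F_k$ has norm $\|\wedge^iF_k\|=\sigma_1\cdots\sigma_i$.

For $1\le i\le k-1$, let $\beta_{ki}$ be the length of the projection of $o_k$ on

$$\mathrm{SPAN}\{v_j:\ j>i,\ k-j\text{ even}\}.$$

For $1\le i\le k-2$, let $\alpha_{ki}$ be the length of its projection on

$$\mathrm{SPAN}\{w_j:\ j>i,\ k-j\text{ odd}\}.$$

We claim that

$$\|\wedge^iF_{k-1}\|\ge\alpha_{ki}\beta_{ki}\|\wedge^iF_k\|\qquad(i\le k-2).\tag{13}$$

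Let $z$ and $y$ be the unit vectors along the first and second projections. Contract the unit multivectors $v_1\wedge\cdots\wedge v_i\wedge z$ and $w_1\wedge\cdots\wedge w_i\wedge y$ with $o_k$. The results, $\zeta$ and $\eta$, lie in $\wedge^i(o_k^\perp)$ and have norm at most 1. They have the form

$$\zeta=\pm\beta_{ki}\,v_1\wedge\cdots\wedge v_i+(\text{terms with the factor }z),$$
$$\eta=\pm\alpha_{ki}\,w_1\wedge\cdots\wedge w_i+(\text{terms with the factor }y).$$

The vector $F_kz$ is orthogonal to $w_1,\ldots,w_i$ and $y$, and $y$ is orthogonal to $w_1,\ldots,w_i$. Hence $(\eta,\wedge^iF_k\,\zeta)=\pm\alpha_{ki}\beta_{ki}\sigma_1\cdots\sigma_i$, which proves (13). We also have

$$\omega_{k-1}(O^THO)=\|\mathrm{adj}(F_k)^To_k\|\ge\beta_{k,k-1}\|\wedge^{k-1}F_k\|.\tag{14}$$

Combine (13), (14) and $\|\wedge^iH\|\ge|\det H|^{i/q}$. Since all $\alpha_{ki}$ and $\beta_{ki}$ are at most 1, we obtain

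$$e^{\Psi(O^THO)}\le\prod_{k=2}^q\Bigl(\prod_i\alpha_{ki}\prod_i\beta_{ki}\Bigr)^{-1}.\tag{15}$$

For fixed $k$, the subspaces defining the $\beta_{ki}$ are nested, and each dimension occurs at most twice. Complete them to a flag with orthogonal projections $P_1,\ldots,P_k$. Then

$$\prod_i\beta_{ki}\ge\prod_{j=1}^k\|P_jo_k\|^2=\prod_{j=1}^{k-1}\xi_j^{\,j},\qquad\xi_j=\frac{\|P_jo_k\|^2}{\|P_{j+1}o_k\|^2}.$$

The $\xi_j$ are independent and have the distributions $\mathrm{Beta}(j/2,1/2)$. With $\mathrm B$ denoting the beta function, $x\,\mathrm B(x,1/2)=\int_0^1(1-u^{1/x})^{-1/2}du$ increases with $x$. Therefore

$$\mathbb E\,\xi_j^{-j/4}=\mathrm B(j/4,1/2)/\mathrm B(j/2,1/2)\le2 .$$

So the conditional expectation of $(\prod_i\beta_{ki})^{-1/4}$ is at most $2^{k-1}$, and the same holds for the $\alpha_{ki}$. By the Cauchy–Schwarz inequality, the $k$-th factor in (15), raised to the power $1/8$, has conditional expectation at most $2^{k-1}$. Integrating successively for $k=2,\ldots,q$ proves the lemma. QED

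We can now show that no matrix $D$ makes $R$ large for more than a small fraction of $\mathcal N$.

**Lemma 5.** *Let $D$ be nonsingular, let $8\le h\le n$, and suppose that $\Lambda=\ell h/(4n)\ge2400$. For every $R_0>0$, the eigenvalues of $DN$ satisfy*

$$\mathrm{Prob}(R\ge R_0)\le\exp\bigl(-R_0/800+3nh+4n\ell+n\log(8n)\bigr).$$

**Proof**

Put $X_i=-\ell i^2/(2n)$ and $X=\sum_{i=0}^{n-1}X_i$. By (5),

$$X_i-\ell/2\le\sum_{j\le i}\log\mu_j\le X_i .$$

Also $\mu_j/\mu_i\le e^{-\ell(j-i)/(2n)}$ for $i<j$, so

$$-\sum_{i<j}\log(1-\mu_j/\mu_i)\le-n\int_0^\infty\log\bigl(1-e^{-\ell x/(2n)}\bigr)dx=\frac{\pi^2n^2}{3\ell}\le nh .$$

Each $\mu_j$ ranges over an interval of length at least $e^{-\ell}/n$. Hence (11) gives

$$\mathrm{vol}(\mathcal N)\ge v\exp(X-nh-2n\ell-n\log n).\tag{16}$$

We apply Lemma 3 to $\mathcal E=\{N\in\mathcal N:R\ge R_0\}$. For an ordered pair, each nonempty group has the form $\{p+1,\ldots,p+q\}$, where $p$ and $p+q$ are cuts. Fix the pattern and this division into intervals. There are at most $4^n$ choices. We now bound $J$ at an ordered pair that makes these choices and has $N(U,Z)\in\mathcal E$.

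By (9), each $Z_a$ is a Schur complement in a trailing principal submatrix of $U^TNU$. Thus $e^{-\ell}I\le Z\le I$, and $Z$ lies in a fixed set of measure at most $2^n$. From $T^TZT\le I$ we also get

$$\|T\|\le e^{\ell/2}.\tag{17}$$

At a cut $i$, the trailing principal minor of $U^TNU$ of order $n-i$ equals $\prod_{e_a>i}\det Z_a$. By interlacing, it is at least $\mu_{i+1}\cdots\mu_n$. Since $\det Z=\det N$, we may write

$$\sum_{e_a\le i}\log\det Z_a=X_i-u_i,\qquad u_i\ge0 .\tag{18}$$

Put $e_0=0$. Summation by parts and $|X_{i+1}-X_i|\le\ell$ give

$$\sum_a(n-e_a)\log\det Z_a=\sum_ak_a(X_{e_{a-1}}-u_{e_{a-1}})\le X+n\ell-\sum_{\text{cuts }i<n}u_i.\tag{19}$$

Next consider the primed product in (12). If $i\in G_g$ and $j\in G_{g'}$ with $g>g'$, then $\log|1-\lambda_j/\lambda_i|\le e^{-(g-g'-1)\Lambda}$. Since $\sum_gn_gn_{g-r}\le\sum_gn_g^2$ for every $r$, all such pairs together contribute at most $1.1\sum_gn_g^2$ to the logarithm. Inside a group every factor is at most 2, and the members of $G_g^+$ lie in different blocks. Therefore

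$$\log{\prod_{i<j}}'|1-\lambda_j/\lambda_i|\le2\sum_gn_g^2-\sum_gE_g\le2nh+2\sum_{\rm heavy}n_g^2-\sum_gE_g.\tag{20}$$

Now let $G_g=\{p+1,\ldots,p+q\}$ be heavy, and let $H^{(g)}$ be the Schur complement of $H_p$ in $H_{p+q}$. Let $p+i$ be a cut with $0<i<q$. If $T^{(g)}$ is the principal submatrix of $T$ on $G_g$, then $T^{(g)}H^{(g)}$ is block upper triangular. Row $i+1$ of $T^{(g)}$ thus gives a left null vector, with last entry 1, of the leading $(i+1)\times i$ submatrix of $H^{(g)}$. By Cramer's rule and the Cauchy–Binet formula, $\omega_i(H^{(g)})$ is $|\det H^{(g)}_i|$ times the norm of this vector. So (17) gives

$$\log|\det H^{(g)}_i|-\frac iq\log|\det H^{(g)}|\ge-\psi_i(H^{(g)})-\ell/2.\tag{21}$$

For a sequence $F$ indexed by cuts, write $\nabla F=F_{p+i}-(1-i/q)F_p-(i/q)F_{p+q}$. Put $s_j=\log|\lambda_1\cdots\lambda_j|$. The logarithms of the moduli in the group differ by at most $\Lambda$, and $q\ge h$. Hence

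$$\nabla s\le\frac\Lambda h\,i(q-i),\qquad\text{whereas}\qquad\nabla X=\frac\ell{2n}\,i(q-i)=\frac{2\Lambda}h\,i(q-i).$$

By (10) and (18), $s_j=X_j-u_j+\log|\det H_j|$ at every cut. We have $\nabla u\le u_{p+i}$, and $\nabla$ applied to $\log|\det H_j|$ is the left side of (21). It follows that

$$u_{p+i}+\psi_i(H^{(g)})+\ell/2\ge\frac\Lambda h\,i(q-i).$$

Of two consecutive integers, at least one is a cut. So at least $\lfloor q/4\rfloor\ge q/8$ values of $i$ in $[q/4,3q/4]$ give cuts, and for each of them the right side is at least $3\Lambda q/16$. Summing, we get

$$\sum_{\text{cuts }p<j<p+q}u_j\ge\frac{\Lambda q^2}{50}-\Psi(H^{(g)})-\frac{q\ell}2.\tag{22}$$

Since $u_j\ge0$, we may replace the sum in (19) by one eighth of its value and insert (22). Combining this with (20) and $\Lambda/400-3\ge\Lambda/800$, we find

$$J\le\exp(X+2nh+2n\ell-R_0/800)\prod_{\rm heavy}\exp\bigl(\Psi(H^{(g)})/8-n_g^2\bigr).\tag{23}$$

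For the fixed division into intervals, the last product depends only on $U$. Multiply $U$ on the right by a block diagonal matrix with an independent Haar block $O_g$ for each interval. This preserves the distribution of $U$ and the minors $\det H_i$ at the ends of the intervals. It replaces each $H^{(g)}$ by $O_g^TH^{(g)}O_g$. By Lemma 4, the expectation of the product, over the set where those minors are nonzero, is at most 1. Therefore

$$\mathrm{vol}(\mathcal E)\le v\,8^n\exp(X+2nh+2n\ell-R_0/800).$$

Dividing by (16) proves the lemma. QED

The lower bound now follows by comparing Lemmas 2 and 5.

**Theorem 2.** *There is an absolute constant $c>0$ such that, if $n\ge2$ and $2\le t\le\min(\kappa^c,cn/\log n)$, then every real $n\times n$ matrix $D$ satisfies*

$$\mathrm{Prob}\bigl(D\text{ is }(t,1/2)\text{-adequate for }N\bigr)\le\exp\Bigl(-c\,\frac{n^2\log\kappa}{\log^2t}\Bigr).$$

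**Proof**

Take $d$ from Lemma 1, take $\Gamma$ and $h$ from Lemma 2, and put $\Lambda=\ell h/(4n)=\ell/(512\Gamma)$. We have $d\le Ct\log t$ and $\Gamma\le C\log t$. If $c$ is small enough, the hypotheses make $n$ large and ensure that

$$d\le n/96,\qquad\Lambda\ge10^6,\qquad h^2\ge16\cdot10^6n,\qquad h\ge\max(8,\log(8n)).$$

By Lemmas 1 and 2, adequacy implies that $D$ is nonsingular and that $R\ge\Lambda nh/16$. Since $4n\ell=16\Lambda n^2/h$, the three positive terms in the exponent of Lemma 5 add up to at most $5\cdot10^{-6}\Lambda nh$. The probability is therefore at most $\exp(-\Lambda nh/20000)$. Finally,

$$\Lambda nh=\frac{\ell h^2}4=\frac{n^2\log\kappa}{2(128\Gamma)^2},$$

and the assertion follows after decreasing $c$. QED

A set $\mathcal D$ that serves every $N\in\mathcal N$ must have at least the reciprocal of this probability as its cardinality. This proves the lower bound in Theorem 1. It also shows that a format with half as many bits fails on all but an exponentially small fraction of $\mathcal N$.

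## 4. Choice of B

We now construct mapping matrices that attain the bound. The idea is to divide the unknowns into $L\approx\log t$ blocks and store only the pivot blocks of the block Cholesky factorization of $N$. These have about $n^2/L$ entries. In a suitable basis they share the range of scales of $N$ among them, so that $O(\ell/L)$ bits per entry suffice on average. We discard the off-diagonal factors and give the pivots widely separated weights. The spectrum of $DN$ then consists of $L$ narrow clusters.

Scale $N$ so that $e^{-\ell}I\le N\le I$. Let $n$ exceed a suitable absolute constant, let $1\le L\le\log n$, and put $k=\lceil n/L\rceil$. Divide the indices into $L$ consecutive blocks, all of size $k$ except the last, whose size is between 1 and $k$.

For a positive definite $F$ and $a\le b$, let $F[b|a]$ be the $(b,b)$ block of the Schur complement that remains after eliminating blocks $1,\ldots,a-1$. The pivots are $S_b=F[b|b]$. In the positive semidefinite order, $F[b|a]$ decreases with $a$ and increases with $F$. Its eigenvalues lie between the extreme eigenvalues of $F$.

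We use two standard facts.

(a) By volume comparison, the symmetric matrices of order $q$ and norm at most $\rho$ can be approximated to within $\delta$ in the spectral norm by a set of at most $(1+2\rho/\delta)^{q^2}$ symmetric matrices.

(b) For an $r\times s$ standard Gaussian matrix with $r\ge s$, each of the inequalities $\sigma_{\min}\ge\sqrt r-\sqrt s-x$ and $\sigma_{\max}\le\sqrt r+\sqrt s+x$, where $x>0$, fails with probability at most $e^{-x^2/2}$ [16].

**Lemma 6.** *For $\ell\ge1$ there is a list of at most $Cn^2\ell$ orthogonal matrices with the following property. For every $N$ with $e^{-\ell}I\le N\le I$, the list contains a matrix $U$ such that $F=U^TNU$ satisfies*

$$\|F[b|a+3]\|\le2^{18}\lambda_{\min}(S_a)\qquad(a\ge1,\ a+3\le b\le L).\tag{24}$$

**Proof**

Consider a submatrix with $s\le k$ columns and $k+s$ rows of a Haar orthogonal matrix of order at most $4k$. The $s$ full columns can be represented as $G(G^TG)^{-1/2}$ with $G$ Gaussian. By (b) with $x=\sqrt k/5$, the smallest singular value of the submatrix is at least

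$$\frac{\sqrt2-1-1/5}{3+1/5}>\frac1{16},$$

except with probability $2e^{-k/50}$.

Now fix a positive definite $N$, take $U$ Haar distributed, and fix $a$ and $b$. Eliminate the blocks before $a$ from $F$, and let $\Sigma$ be the principal submatrix of the result on the blocks $a,a+1,a+2,b$. Rotating the corresponding columns of $U$ conjugates $\Sigma$. We may therefore write $\Sigma=O^T\mathrm{diag}(\sigma_j)O$, where the $\sigma_j$ are nonincreasing and $O$ is Haar distributed.

The leading diagonal block of $\Sigma$ is $S_a$, and the trailing diagonal block of $\Sigma^{-1}$ is $F[b|a+3]^{-1}$. Keep only the first $2k$ rows of $O$ in the former, and only the remaining rows in the latter. The preceding estimate gives

$$S_a\ge2^{-8}\sigma_{2k}I,\qquad F[b|a+3]^{-1}\ge2^{-8}\sigma_{2k}^{-1}I,$$

except with probability $4e^{-k/50}$. Hence all the inequalities (24) hold, with $2^{16}$ in place of $2^{18}$, with probability at least $1-4L^2e^{-k/50}\ge1/2$.

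By (a), there is a set $\mathcal M$ of positive definite matrices, with $\log|\mathcal M|\le Cn^2\ell$, that contains for each admissible $N$ a matrix $N_0$ with $N/2\le N_0\le2N$. Take $1+\lfloor\log_2|\mathcal M|\rfloor$ independent Haar matrices. With positive probability, each $N_0\in\mathcal M$ is served by one of them. Monotonicity of Schur complements transfers the inequalities from $N_0$ to $N$ with a loss of a factor 4. QED

**Theorem 3.** *Suppose that $n$ exceeds an absolute constant, $\kappa\ge e^5$, and $2\le t\le\min(\kappa,n)$. There is a set $\mathcal D$ of symmetric positive definite matrices with*

$$\log_2|\mathcal D|\le C\,\frac{n^2\log\kappa}{\log^2t}$$

*that contains a $(t,\kappa^{-2})$-adequate matrix for every $A$ with $n$ columns and condition number at most $\kappa$.*

**Proof**

Put

$$L=\max\bigl(1,\lfloor(\log t)/11\rfloor\bigr),\qquad\Lambda=\ell/L\ge10,\qquad\eta=e^{-\Lambda},\qquad\gamma=2^{19}.$$

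Given $N$, choose $U$ by Lemma 6. For $1\le b\le L$, let $\alpha_b$ be the largest integer power of 2 that does not exceed $\min_{a\le b}\lambda_{\min}(S_a)$. Put $\alpha_b=1$ for $b\le0$. The sequence $\alpha_b$ is nonincreasing, and $\alpha_L\ge e^{-\ell}/2$. Moreover,

$$S_b\ge\alpha_bI,\qquad F[b|a]\le\gamma\alpha_{a-3}I\qquad(a\le b).\tag{25}$$

For $a\le3$, the second inequality follows from $F\le I$. For $a>3$, it follows from (24), because $F[b|a]\le F[b|a'+3]$ for every $a'\le a-3$.

Using (a), replace $S_b$ by a matrix $\tilde S_b$ with $\|\tilde S_b-S_b\|\le\eta\alpha_b/10$. Then

$$(1-\eta/10)S_b\le\tilde S_b\le(1+\eta/10)S_b.\tag{26}$$

Define

$$w_b=\eta^{4b}\alpha_b\alpha_{b-1}\alpha_{b-2}\alpha_{b-3},\qquad D=U\,\mathrm{diag}(w_b\tilde S_b^{-1})\,U^T.\tag{27}$$

We first count the bits. The index of $U$ and the numbers $\alpha_b$ need $O(\log(n\ell)+L\log\ell)=O(k^2\ell)$ bits. Given these, (a) and (25) show that the matrices $\tilde S_b$ need at most

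$$k^2\sum_{b=1}^L\log_2\Bigl(1+\frac{20\gamma\alpha_{b-3}}{\eta\alpha_b}\Bigr)\le Ck^2\bigl(L\Lambda+\log(1/\alpha_L)\bigr)=O(k^2\ell)$$

bits, since the ratios telescope. As $k\le2n/L$ and $L\ge(\log t)/22$, this is the stated bound.

Next we locate the eigenvalues. Let $F=V\,\mathrm{diag}(S_b)\,V^T$, with $V$ block unit lower triangular. For $a<b$ we have $V_{ba}S_aV_{ba}^T=F[b|a]-F[b|a+1]\le F[b|a]$. The matrix $\mathrm{diag}(w_bS_b^{-1})F$ is similar to

$$(I+E)\,\mathrm{diag}(w_bI)\,(I+E)^T,$$

where $E$ is strictly block lower triangular and $E_{ba}=(w_b/w_a)^{1/2}S_b^{-1/2}V_{ba}S_a^{1/2}$. Monotonicity of the $\alpha_b$ gives $w_b/w_a\le\eta^{4(b-a)}\alpha_b/\alpha_{a-3}$. With (25), this yields $\|E_{ba}\|^2\le\gamma\eta^{4(b-a)}$. Summing over the block subdiagonals,

$$\|E\|\le\sqrt\gamma\sum_{j\ge1}\eta^{2j}\le\eta/10 .$$

By the minimax principle and (26), every eigenvalue $\lambda$ of $DN$ satisfies, for some $a$,

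$$\frac{(1-\eta/10)^2}{1+\eta/10}\le\frac\lambda{w_a}\le\frac{(1+\eta/10)^2}{1-\eta/10},\qquad\text{and hence}\qquad|1-\lambda/w_a|\le\eta.\tag{28}$$

Finally we construct the polynomial. For $1\le a<L$ put $y_a=\Lambda^{-1}\log(2w_a/w_{a+1})$. From (27),

$$\sum_ay_a\le\Lambda^{-1}\bigl(L\log2+4L\Lambda+4\ell+4\log2\bigr)\le9L .$$

For $a=L,L-1,\ldots,1$, define

$$I_a=\sum_{b>a}t_b(y_a+\cdots+y_{b-1}),\qquad t_a=L+\lceil I_a\rceil,$$

and let $p(\lambda)=\prod_b(1-\lambda/w_b)^{t_b}$. Suppose that $\lambda$ satisfies (28). For $b<a$ we have $|1-\lambda/w_b|\le1$. For $b>a$ we have

$$|1-\lambda/w_b|\le2w_a/w_b\le e^{\Lambda(y_a+\cdots+y_{b-1})}.$$

Hence $|p(\lambda)|\le e^{-\Lambda t_a+\Lambda I_a}\le e^{-\Lambda L}=\kappa^{-2}$. The matrix $DN$ is self-adjoint in the inner product given by $N$, so $\|p(DN)\|_N\le\kappa^{-2}$.

It remains to bound the degree. If $L=1$, the degree is 1. Otherwise put $d_a=\sum_{b\ge a}t_b$ and $Q_a=d_a+I_a$. We have $Q_L=L$, $d_{a+1}\ge L$, and $I_a=I_{a+1}+y_ad_{a+1}$. Thus

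$$Q_a\le d_{a+1}+L+1+2I_a\le(3+2y_a)Q_{a+1}\le3e^{y_a}Q_{a+1}.$$

Consequently $\deg p\le Q_1\le L\,3^Le^{9L}\le e^{11L}\le t$. QED

This proves the upper bound and completes the proof of Theorem 1. The list of rotations and the approximating sets depend only on $n$, $\kappa$ and $t$, so they belong to the format. The theorem bounds the information stored about $A$. It does not bound the arithmetic needed to apply $D$.

## 5. Comparison with the Condition Number

Table 1 shows what Theorem 1 gives for several iteration budgets.

**Table 1** Worst-case storage, up to absolute constants, whenever $t$ lies in the range of Theorem 1.

| Iterations $t$ | Bits in $D$ |
|---|---|
| $2$ | $n^2\log\kappa$ |
| $\log\kappa$ | $n^2\log\kappa/(\log\log\kappa)^2$ |
| $\exp\sqrt{\log\kappa}$ | $n^2$ |
| $\kappa^\theta$, $0<\theta\le c$ | $n^2/(\theta^2\log\kappa)$ |

The design rule proposed in [1] is to minimize the condition number of

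$$M=Q^T(AB+B^TA^T)Q/2,$$

where the columns of $Q$ are an orthonormal basis of $\mathrm{Im}(A)$. Lemma 5 gives the cost of following this rule. The resulting estimate is of the same kind as the sketching bound in [9], and we include it for comparison.

**Corollary.** *Let $n$ and $\kappa$ exceed an absolute constant. Suppose that, for every $A$ with $n$ columns and condition number at most $\kappa$, the set $\mathcal D$ contains a matrix $D$ for which $M$ is positive definite with condition number at most $\kappa^{1/4}$. Then $\log_2|\mathcal D|\ge cn^2\log\kappa$.*

**Proof**

The eigenvalues of $M$ are those of $D_sN$, where $D_s=(D+D^T)/2$. Apply Lemma 5 to $D_s$ with $h=n/2$ and $\Lambda=\ell/8=\log\kappa^{1/4}$. If $D$ serves $N$, the eigenvalues occupy at most two groups, and one of these is heavy. Thus $R\ge\ell n^2/32$. For large $n$ and $\kappa$, Lemma 5 bounds the probability of this event by $\exp(-cn^2\log\kappa)$. QED

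Even this modest bound on the condition number costs the same order of storage as convergence in two steps. In the range of Theorem 1, the optimal format for $t$ steps is shorter by a factor of order $\log^2t$. In fact, for $L\ge2$ the matrix (27) has $w_1/w_L\ge\kappa^4$, so it makes $M$ worse conditioned than $A^TA$.

## 6. Conclusion

We have determined the worst-case trade-off between the storage of a fixed mapping matrix $B=DA^T$ and the number of Krylov iterations in exact arithmetic. For $2\le t\le\min(\kappa^c,cn/\log n)$, the required storage is $\Theta(n^2\log\kappa/\log^2t)$ bits. In this range, nonsymmetric $D$ and long recurrences reduce the worst-case storage by at most a constant factor, compared with CR-LS(1) and a positive definite $D$.

The constants have not been optimized, and the exponent $c$ given by the proof is very small. We have not determined the order of the storage for $t$ between $\kappa^c$ and $\kappa$. The lower bound also leaves open methods that change $D$ from step to step.
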